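\documentclass[12pt,letterpaper]{article}
\title{A short proof for two-stage differences in differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\begin{document}
\maketitle

\begin{abstract}
Gardner (2022) showed that, under parallel trends and staggered adoption, a two-stage regression is unbiased and consistent for the average effect of the treatment on the treated, however that effect varies across groups and periods. I derive this result from one deterministic inequality with a two-line proof. The inequality holds whenever the untreated observations connect all groups and periods. It gives uniqueness of the estimate and unbiasedness conditional on the design. It also gives consistency in both of Gardner's settings: a growing sample of individuals, and a fixed set of increasingly precise aggregates. No fixed effect is normalized and no matrix is inverted. Under random sampling with finite variances and fixed numbers of groups and periods, one further identity yields asymptotic normality with Gardner's variance, without GMM theory.
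\end{abstract}

\section{Introduction}

When groups adopt a treatment at different times, a popular way to estimate its average effect is to fit group and period effects to the untreated observations, subtract them from the treated outcomes, and average what remains. \citet{gardner2022} calls this procedure two-stage differences in differences. His main result is that, under parallel trends, it is unbiased and consistent with no restriction on the heterogeneity of treatment effects. He also gives its limiting distribution.

I simplify the proofs in two ways. First, I replace the regression theory behind the main result with a bound on the error of the first stage. The bound holds in every sample that identifies the first stage. Applied to the difference between two fits, it gives uniqueness. Applied to the error of the fit, it gives consistency, and applied to the expected error, it gives unbiasedness. Second, under random sampling, I obtain the limiting distribution from one scalar equation. The only limit theorems used are the law of large numbers, the central limit theorem for i.i.d.\ scalars, and Slutsky's lemma.

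Several other proofs are available. \citet{borusyak2024} and \citet{liu2024} proposed the same estimator independently, and study it as a weighted sum of outcomes. Their results cover models, such as those with covariates, that I do not consider. \citet{butts2022} and \citet{gardner2024} develop the GMM approach to inference. For balanced panels, \citet{wooldridge2025} shows that the estimator can be obtained from a saturated regression. \citet{bhowal2026} reduces it to a regression on group$\times$period means and deduces unbiasedness from linearity, treating the rank condition and the asymptotics separately. Closest in spirit is the work of \citet{chen2024}, who recover the entries of an additive array from alternating sums along paths, and relate least squares to electrical flows to obtain sharp stochastic error bounds \citep[see also][]{jochmans2019}.

The ingredients below are classical. They are the shortest of those alternating sums, and the device of bounding a least-squares error by the noise without solving for it \citep[see, e.g.,][]{vandegeer2000}. The weights used for inference are an instance of the reweighting form of regression imputation \citep{kline2011}, also known as a Riesz representer \citep{chernozhukov2022}. My contribution is to show that these ingredients suffice.

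Section \ref{sec:motivation} describes the setting and the existing argument. Section \ref{sec:approach} states the results, and Section \ref{sec:conclusion} concludes. The proofs are in Appendix A.

\section{Motivation}\label{sec:motivation}

\subsection{The two-stage estimator}

There are groups $g\in\{0,\dots,G\}$ and periods $p\in\{0,\dots,P\}$. The \emph{cell} $c=(g,p)$ has treatment status $D_c=1(1\le g\le p)$. The cells with $g=0$ or $p=0$, which I call the \emph{border}, are all untreated. An array $b=(b_c)$ is \emph{additive} if it is the sum of a function of $g$ and a function of $p$. The parallel trends assumption is
\begin{equation}\label{eq:pt}
 E(Y\mid c)=a_c+\beta_cD_c,\qquad a_{gp}=\lambda_g+\gamma_p,
\end{equation}
where the average treatment effects $\beta_c$ are unrestricted.

The sample has $N$ observations, of which $N_1$ are treated and $n_c$ lie in cell $c$. The \emph{design} is the list of the cells to which the observations belong. It need not be balanced. Write $\bar Y_c$ for the sample mean in cell $c$, and
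\[
 e_c=\bar Y_c-a_c-\beta_cD_c
\]
for its error. Empty cells have $e_c=0$ and contribute nothing to sums weighted by $n_c$. The finite-sample form of \eqref{eq:pt} is
\begin{equation}\label{eq:exog}
 E(e_c\mid\text{design})=0\quad\text{for all }c.
\end{equation}
This restates \eqref{eq:pt} when the design is fixed. It follows from \eqref{eq:pt} for i.i.d.\ observations, and for a balanced panel of i.i.d.\ units.

The first stage regresses untreated outcomes on group and period indicators. Its fit $\hat a_{gp}=\hat\lambda_g+\hat\gamma_p$ is thus an additive array that solves the normal equations
\begin{equation}\label{eq:first}
 \sum_{D_c=0}n_cb_c(\bar Y_c-\hat a_c)=0\quad\text{for every additive }b.
\end{equation}
The second stage regresses $Y-\hat a$ on $D$.\footnote{An intercept makes no difference, since \eqref{eq:first} with $b=1$ shows that $Y-\hat a$ averages to zero among untreated observations.} The resulting estimate and its target are
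\begin{equation}\label{eq:second}
 \hat\beta=\frac1{N_1}\sum_{D_c=1}n_c(\bar Y_c-\hat a_c),
 \qquad
 \beta_N=\frac1{N_1}\sum_{D_c=1}n_c\beta_c.
\end{equation}
The target is Gardner's $E(\beta_{gp}\mid D_{gp}=1)$, taken over the observed units and periods.

Let $m$ be the minimum of $N_1$ and the counts $n_c$ on the border. I state the results for $m>0$. Appendix A shows that, with different constants, the same proofs cover every design that has treated observations and identifies the first stage.

Gardner proves consistency for two kinds of data, which I formalize as follows.
\begin{itemize}
\item \emph{Random sampling.} The sample consists of $K\to\infty$ i.i.d.\ clusters of $T$ observations each, with $G$, $P$ and $T$ fixed. Independent observations correspond to $T=1$. Outcomes have finite means and satisfy \eqref{eq:pt}. The shares $\pi_c=E(n_c)/N$ are positive on the border, and $q=\sum_c\pi_cD_c>0$. The population target is $\beta=q^{-1}\sum_c\pi_cD_c\beta_c$.
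\item \emph{Aggregates.} The design is fixed, and each observation is a sample average (for a state and year, say) that converges in probability to its mean. The cell averages of these means satisfy \eqref{eq:pt}.
\end{itemize}

\subsection{The existing argument}

The shortest earlier proof that I know is Gardner's own appeal to least-squares theory. Written out, it normalizes the fixed effects, verifies that the first-stage regressor matrix $X$ has full rank, and expresses the error in the coefficients as $(X'X)^{-1}X'\varepsilon$. Unbiasedness of the first stage is then immediate. Consistency also requires a nonsingular limit for $X'X/N$ and the continuity of matrix inversion, with a separate continuous-mapping argument for aggregates. These properties are then carried through the second regression. The limiting distribution is quoted from \citet[Theorem 6.1]{newey1994}.

Most of this work goes into solving for the first-stage coefficients. That can be avoided, because all that is needed is a bound on the error of the fit.

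\section{A direct approach}\label{sec:approach}

Every difference in differences of an additive array is zero. In particular, an additive $b$ satisfies
\begin{equation}\label{eq:dd}
 b_{gp}=b_{g0}+b_{0p}-b_{00}\quad\text{for all }g,p.
\end{equation}
This identity is usually applied to mean untreated outcomes. I apply it to the estimation error $\hat a-a$, which is also additive. Least squares keeps that error small on the border, and \eqref{eq:dd} then keeps it small everywhere.

Measure the noise in the cell means by
\[
 \rho=\Big(\frac1m\sum_cn_ce_c^2\Big)^{1/2}.
\]
When $m=0$, set $\rho=\infty$ and define $\hat\beta$ arbitrarily.

\begin{theorem}\label{thm:main}
In every sample with $m>0$, the estimate $\hat\beta$ is uniquely defined and
\begin{equation}\label{eq:bound}
 |\hat\beta-\beta_N|\le4\rho.
\end{equation}
\begin{enumerate}
\item[(a)] \emph{Consistency.} If $\rho\xrightarrow{p}0$, then $\hat\beta-\beta_N\xrightarrow{p}0$. This condition holds for aggregates. It also holds under random sampling, where moreover $\hat\beta\xrightarrow{p}\beta$.
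\item[(b)] \emph{Unbiasedness.} Under \eqref{eq:exog}, $E(\hat\beta\mid\text{design})=\beta_N$ for every design with $m>0$. Under random sampling with $T=1$, also $E(\hat\beta\mid m>0)=\beta$.
\end{enumerate}
\end{theorem}

The bound does not require $G$ and $P$ to be fixed, or the cell shares to converge. Suppose, for example, that \eqref{eq:exog} holds in a fixed design, and that the outcomes within each cell are uncorrelated with variances at most $\sigma^2$. Then $E(n_ce_c^2)\le\sigma^2$, so the mean squared error of $\hat\beta$ is at most $16(G+1)(P+1)\sigma^2/m$.

\subsection{Estimands and event studies}

Let $S$ be any set of cells, containing $N_S$ observations. The average of $Y-\hat a$ over these observations estimates the corresponding average of $\beta_cD_c$. Theorem \ref{thm:main} and its proof apply to this pair once the sums in \eqref{eq:second} are taken over $S$ and $N_S$ replaces $N_1$, including in the definition of $m$. Under random sampling, $q$ and $\beta$ are likewise defined from $S$.

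Taking $S$ to be the first $\bar P$ treated periods of each group gives Gardner's $\bar P$-period estimator. His two-stage event study regresses $Y-\hat a$ on indicators for leads and durations. These indicate disjoint sets of cells, so each coefficient is again such an average. For a lead, the target is zero.

\subsection{Inference}

To account for the first stage, it is enough to weight the untreated cells so that additive errors cancel in the population. Below, an array evaluated at observation $t$ of cluster $i$ takes the value of that observation's cell.

\begin{theorem}\label{thm:clt}
Assume random sampling with finite outcome variances. There is a unique additive array $h$ for which the weights $w_c=D_c-(1-D_c)h_c$ satisfy
\begin{equation}\label{eq:balance}
 \sum_c\pi_cw_cb_c=0\quad\text{for every additive }b.
\end{equation}
With these weights, $\sqrt K(\hat\beta-\beta)\xrightarrow{d}N(0,v)$, where
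\[
 v=E(\psi_i^2),\qquad
 \psi_i=\frac1{qT}\sum_{t=1}^T\big[w_{it}(Y_{it}-a_{it})-\beta D_{it}\big].
\]
The variance $v$ equals the GMM variance in \citet[Section 3.3]{gardner2022}, with the moments averaged within clusters when $T>1$.
\end{theorem}

As a check, take $G=P=T=1$. Then $\pi_cw_c/q=\pm1$, with the signs of the classical difference in differences, and $v$ reduces to the familiar $\sum_c\operatorname{Var}(Y\mid c)/\pi_c$.

\section{Conclusion}\label{sec:conclusion}

The error of the first stage is an additive array that least squares keeps small on the untreated cells. When those cells connect all groups and periods, it is small on the treated cells as well. Under parallel trends, this one fact accounts for the uniqueness, unbiasedness and consistency of the two-stage estimator in Gardner's settings. It also controls the only remainder in the derivation of the limiting distribution.

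\section*{Appendix A: Proofs}

\subsection*{Consistency and unbiasedness (Theorem \ref{thm:main})}

\begin{lemma}
Let $n_c\ge0$ be any weights that are at least $m>0$ on the border. Let $e$ be any array, and let $\delta$ be an additive array such that
\begin{equation}\label{eq:normal}
 \sum_{D_c=0}n_cb_c(e_c-\delta_c)=0\quad\text{for every additive }b.
\end{equation}
Then $\max_c|\delta_c|\le3\rho$, where $\rho^2=\sum_cn_ce_c^2/m$. In particular, $e=0$ implies $\delta=0$.
\end{lemma}

\begin{proof}
Expand $e_c^2=[\delta_c+(e_c-\delta_c)]^2$. The cross terms cancel by \eqref{eq:normal} with $b=\delta$, so
\[
 m\rho^2\ge\sum_{D_c=0}n_ce_c^2=\sum_{D_c=0}n_c\delta_c^2+\sum_{D_c=0}n_c(e_c-\delta_c)^2.
\]
Hence $|\delta_c|\le\rho$ on the border, and \eqref{eq:dd} gives $|\delta_c|\le3\rho$ everywhere.
\end{proof}

{\em Uniqueness and the bound.} The difference of two solutions of \eqref{eq:first} satisfies \eqref{eq:normal} with $e=0$, so $\hat a$ and $\hat\beta$ are unique. From now on let $\delta=\hat a-a$. Then \eqref{eq:first} is exactly \eqref{eq:normal}, and \eqref{eq:second} gives
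\begin{equation}\label{eq:error}
 \hat\beta-\beta_N=\frac1{N_1}\sum_{D_c=1}n_c(e_c-\delta_c).
\end{equation}
In absolute value, the average of the $e_c$ in \eqref{eq:error} is at most their root mean square, which is at most $\rho$ because $N_1\ge m$. The lemma bounds the average of the $\delta_c$ by $3\rho$. This proves \eqref{eq:bound}.

{\em Consistency.} The first claim follows from \eqref{eq:bound}. For the two settings, use $\rho^2\le(N/m)\max_ce_c^2$. For aggregates, $N/m$ is constant and each $e_c\xrightarrow{p}0$. Under random sampling, cells with $\pi_c=0$ are almost surely empty, and the law of large numbers gives $n_c/N\xrightarrow{p}\pi_c$ and $n_ce_c/N\xrightarrow{p}0$. Thus $N/m$ has a finite limit, each $e_c\xrightarrow{p}0$, and $\beta_N\xrightarrow{p}\beta$.

{\em Unbiasedness.} Condition on the design. Since $e$ is integrable, so is $\delta$, by the lemma. Taking expectations in \eqref{eq:normal} shows that the additive array $E(\delta)$ satisfies \eqref{eq:normal} with $E(e)=0$ in place of $e$. Hence $E(\delta)=0$, and \eqref{eq:error} has mean zero.

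For the last claim, let $T=1$, and condition only on which observations are treated and on the cells of the untreated ones. This determines $m$, and leaves each treated observation in cell $c$ with probability $\pi_cD_c/q$. Therefore $E(\beta_N\mid m>0)=\beta$. \qed

\subsection*{The limiting distribution (Theorem \ref{thm:clt})}

{\em The weights.} Letting $b$ run over a basis of the additive arrays makes \eqref{eq:balance} a square linear system in $h$. By the lemma, with weights $\pi_c$ and $e=0$, its homogeneous version has only the zero solution. So $h$ exists and is unique.

{\em Normality.} Work on the event $m>0$, whose probability tends to one, and let $E_N$ denote the average over observations. By \eqref{eq:second}, and \eqref{eq:first} with $b=h$, we have $E_N[w(Y-\hat a)]=\hat\beta N_1/N$. Substituting $\hat a=a+\delta$ and using \eqref{eq:balance} with $b=\delta$ gives
\[
 \frac{N_1}{N}(\hat\beta-\beta)
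 =E_N[w(Y-a)-\beta D]-\sum_c\Big(\frac{n_c}{N}-\pi_c\Big)w_c\delta_c.
\]
The last sum is $o_p(K^{-1/2})$, because $n_c/N$ has mean $\pi_c$ and variance at most $1/K$, while $|\delta_c|\le3\rho\xrightarrow{p}0$. The first term on the right is $qK^{-1}\sum_i\psi_i$. The $\psi_i$ are i.i.d.\ with finite variance, and by \eqref{eq:pt} their mean is $q^{-1}\sum_c\pi_cD_c(\beta_c-\beta)=0$. Since $N_1/N\xrightarrow{p}q$, the central limit theorem and Slutsky's lemma give the stated limit.

{\em Agreement with the GMM formula.} Let $x_c$ collect the indicators for groups $0,\dots,G$ and periods $1,\dots,P$, so that each additive array is $x_c'\eta$ for exactly one vector $\eta$. Put $z_c=((1-D_c)x_c',D_c)'$. At the true parameters, Gardner's moment vector and its expected derivative are
\[
 f_i=\frac1T\sum_{t=1}^Tz_{it}(Y_{it}-a_{it}-\beta D_{it}),
 \qquad
 J=-\sum_c\pi_cz_c(x_c',D_c).
\]
His variance is the last diagonal element of $J^{-1}E(f_if_i')(J^{-1})'$.

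The matrix $J$ is invertible: if $J(\eta',s)'=0$, the upper rows and the lemma give $\eta=0$, and the last row then gives $s=0$. Write $h_c=x_c'\kappa$ and $\ell=(-\kappa',1)'$, so that $\ell'z_c=w_c$. By \eqref{eq:balance} and $w_cD_c=D_c$, we have $\ell'J=(0,\dots,0,-q)$. The last row of $J^{-1}$ is therefore $-\ell'/q$, and Gardner's variance is $E[(\ell'f_i/q)^2]=E(\psi_i^2)$. \qed

\subsection*{Variations on the first stage}

{\em Empty border cells.} Regard the groups and periods as the vertices of a graph, and the nonempty untreated cells as its edges. Suppose that a set $B$ of edges connects all $G+P+2$ vertices. For additive $b$, the alternating sum of $b$ along a path in $B$ from $g$ to $p$ telescopes to $b_{gp}$, and has at most $G+P+1$ terms \citep[cf.][]{chen2024}. Use this identity in place of \eqref{eq:dd}, and $B$ in place of the border. Everything above then holds, with the constants $3$ and $4$ replaced by $G+P+1$ and $G+P+2$.

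If no such $B$ exists, let $C$ be a connected component of the graph. The array $1(g\in C)-1(p\in C)$ is additive and nonzero, yet vanishes on every edge, so the first stage is not identified.

{\em Unit and time effects.} In a balanced panel, suppose that the first stage fits an effect for each unit and each calendar time. The cell averages of this fit form an additive array. Summing its normal equations over the units in each group, and over the times in each period, shows that this array solves \eqref{eq:first}. By uniqueness it equals $\hat a$. Thus $\hat\beta$ is unchanged \citep[cf.][]{wooldridge2025,bhowal2026}, and both theorems apply, although the unit effects need not be consistently estimated.

\end{document}
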